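# Linearized Belief Propagation with Uniform Error Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When may we label a network by solving one linear system instead of running Belief Propagation (BP)? Can we trust the answer if the known labels are certain, or if a node is far from all of them? The linearization theorem of Gatterbauer, Günnemann, Koutra and Faloutsos gives no error bound. Its later extension is a limit statement for a fixed graph with vanishing labels and couplings.

We bound the error at every node *relative to the evidence that reaches that node*. For bounded degrees, the bounds depend neither on the size of the graph nor on the distance to the labels. Labels of small strength $\eta$ give error $O(\eta)$. Labels of any strength, sampled at rate $p$, give expected error $O(p)$ plus a term that vanishes with growing girth or degree. For arbitrary labels, $O(\log(1/\epsilon))$ local rounds of preprocessing the right-hand side give error $\epsilon$. Each result holds up to an explicit coupling threshold. The first and third thresholds are sharp for every coupling matrix, and the second is sharp for uniform homophily.

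## 1. INTRODUCTION

Suppose that an auction site has audited one account in a thousand and wants to classify the others from who trades with whom. BP is a standard tool for this task. Gatterbauer et al. [8, Theorem 4] proposed to replace it with the linear system

$$\hat B=\hat E+A\hat B\hat H-D\hat B\hat H^2. \qquad\text{(LinBP)}$$

Their derivation discards higher-order terms without bounding them. Gatterbauer [7] extended it to pairwise Markov random fields. His theorem asserts that the top beliefs agree in the limit where both the explicit beliefs and the potentials become uniform.

Our example is far from this limit. An audit gives a *hard* label, which puts all its probability on one class. Moreover, the beliefs of accounts far from any audit differ from uniform by exponentially small amounts, and these amounts decide their classes. Even a good absolute error bound would say nothing about such accounts. *When does a linear system reproduce BP at every node, on that node's own scale?*

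**Contributions.** To our knowledge, we give the first such guarantees that are uniform over graphs.

*(1) Error bounds.* Theorem 6 covers weak labels, sparse labels and arbitrary labels, with the same system matrix in all three cases. The couplings need not tend to zero. The first two cases reach beyond the general convergence condition of Mooij and Kappen [14].

*(2) Classes and hubs.* Corollary 11 bounds the probability that a node gets a different class than under BP. For symmetric random labels, Theorem 12 needs only a spectral condition and allows arbitrary degrees.

*(3) Sharpness.* We show that the thresholds and the rates in $\eta$ and $p$ cannot be improved. We also show that LinBP as displayed above has no uniform guarantee: a term that [8] drops has to be kept.

**Outline.** Sect. 2 fixes notation, Sect. 3 states the main theorem, and Sect. 4 explains its derivation. Sect. 5 gives extensions and Sect. 6 lower bounds. Sect. 7 discusses earlier work, and Sect. 8 concludes. Appendix B contains the proofs.

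## 2. BELIEF PROPAGATION

Consider a simple undirected graph with $n$ nodes, at least one edge, adjacency matrix $A$ and degree matrix $D$. The $k\times k$ coupling matrix $H$ is symmetric and doubly stochastic, with positive entries. Let $\hat H=H-\frac1k\mathbf 1\mathbf 1^\top\neq0$, and let $\lambda=\rho(\hat H)<1$ be its spectral radius. We speak of *uniform homophily* (the Potts model) if all off-diagonal entries of $H$ are equal and the diagonal entries are $W>1$ times as large.

We represent a probability vector $\mathbf q$ by its *residual* $k\mathbf q-\mathbf 1$. This is $k$ times the residual of [8], which does not affect linear equations. Every residual has Euclidean norm $|\mathbf v|\le k$. We write $\bigoplus_i\mathbf v_i$ for the residual of the normalized entrywise product of the vectors $\mathbf 1+\mathbf v_i$.

The explicit residuals $\hat{\mathbf e}_s$ vanish outside a set $L$ of labeled nodes. On $L$ they satisfy $|\hat{\mathbf e}_s|\le\eta$, where $0<\eta\le k$ is the *strength*. Hard labels are allowed.

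We use an *arc* $st$ for every directed edge and an extra arc $s$ for every node. Both have *tail* $s$, and we put $\hat{\mathbf e}_a=\hat{\mathbf e}_{\mathrm{tail}(a)}$. We write $us\to st$ if $u\ne t$, and also $us\to s$. BP keeps a residual $\mathbf y_a$ on every arc and iterates

$$\Phi(\mathbf y)_a=\hat{\mathbf e}_a\oplus\bigoplus_{a'\to a}\hat H\mathbf y_{a'}. \tag{1}$$

The usual message along $st$ is $\mathbf m_{st}=H(\mathbf 1+\mathbf y_{st})=\mathbf 1+\hat H\mathbf y_{st}$. The iterates from uniform messages are $\mathbf y^{(l)}=\Phi^l(\mathbf 0)$. Fixed points exist by Brouwer's theorem, and the final belief at a fixed point is $\hat{\mathbf b}_s=\mathbf y_s$.

Throughout, a *walk* is non-backtracking and may have length zero.

**DEFINITION 1 (EVIDENCE AND RELATIVE ERROR).** *The evidence at $s$ is $w_s=\eta\sum_P\lambda^{|P|}$, summed over all walks $P$ from $L$ to $s$. The relative error of an estimate $\mathbf x_s$ is $\mathrm{err}_s=|\hat{\mathbf b}_s-\mathbf x_s|/w_s$, with $0/0=0$.*

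**PROBLEM 2 (UNIFORM LINEARIZATION).** *Find a linear system whose matrix does not depend on the labels and whose relative error is small at every node, however large the graph.*

## 3. LINEARIZED BP WITH ERROR BOUNDS

**DEFINITION 3 (GROWTH).** *A graph has growth $(K,d)$, with $K,d\ge1$, if for every $r\ge0$ at most $Kd^r$ walks of length $r$ end at any one node.*

Maximum degree $\Delta\ge2$ gives growth $(2,\Delta-1)$. Every graph has growth $(\sqrt n,\rho(A))$.

**DEFINITION 4 (COUPLING STRENGTHS).** *For positive vectors, let $\operatorname{osc}\mathbf v=\log(\max\mathbf v/\min\mathbf v)$. With entrywise division, define*

$$\kappa=\sup_{\mathbf v}\frac{\operatorname{osc}(H\mathbf v)}{\operatorname{osc}\mathbf v},\qquad \tau=\sup_{\mathbf v,\mathbf v'}\frac{\operatorname{osc}(H\mathbf v/H\mathbf v')}{\operatorname{osc}(\mathbf v/\mathbf v')}.$$

Perturbing $\mathbf 1$ along an eigenvector, and taking $\mathbf v'=\mathbf 1$, shows that $\lambda\le\kappa\le\tau$. By Birkhoff's theorem [2],

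$$\tau=\tanh\Big(\tfrac14\max_{i,i',j,j'}\log\frac{H(i,j)H(i',j')}{H(i,j')H(i',j)}\Big). \tag{2}$$

We split BP into its linear part and a *defect*:

$$(\mathcal T\mathbf y)_a=\sum_{a'\to a}\hat H\mathbf y_{a'},\qquad \mathcal N(\mathbf y)=\Phi(\mathbf y)-\hat{\mathbf e}-\mathcal T\mathbf y.$$

**DEFINITION 5 (THE SYSTEM $\mathrm{Lin}_R$).** *For an integer $R\ge0$, $\mathrm{Lin}_R$ returns the vectors $\mathbf x_s$ defined by*

$$\mathbf x=\mathbf f+\mathcal T\mathbf x,\qquad \mathbf f=\hat{\mathbf e}+\mathcal N(\mathbf y^{(R)}). \tag{3}$$

The vector $\mathbf f_a$ depends only on labels within distance $R$ of the tail of $a$, and it vanishes if there are none. For $R=0$ we have $\mathbf f=\hat{\mathbf e}$. If $X$ and $\hat E$ have rows $\mathbf x_s$ and $\hat{\mathbf e}_s$, the system then becomes (Proposition 10)

$$X=\hat E(I-\hat H^2)+AX\hat H-(D-I)X\hat H^2. \qquad(\mathrm{Lin}_0)$$

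This is Eq. 29 in the appendix of [8], before its simplification to LinBP. Its solution is $\mathbf x_s=\sum_P\hat H^{|P|}\hat{\mathbf e}_{\mathrm{start}(P)}$. Thus $|\mathbf x_s|\le w_s$, with equality for uniform homophily and identical labels of norm $\eta$.

**THEOREM 6 (UNIFORM LINEARIZATION).** *For all $k\ge2$ and $0<\gamma<1$ there is a constant $c=c(k,\gamma)$ such that the following hold with $C=cK^c$, for every graph of growth $(K,d)$, every $H$ and every node $s$.*

*(a) **Weak labels.** Let $\lambda d\le\gamma$ and $C\eta\lambda d\le1$. Then BP converges from uniform messages, and with respect to its limit $\mathrm{Lin}_0$ has*
$$\mathrm{err}_s\le C\eta\lambda d.$$
*In this part one can take $C=216kK/(1-\gamma)^2$.*

*(b) **Sparse labels of any strength.** Let $\kappa d\le\gamma$, let the girth be at least $g\ge3$, and let $L$ contain each node independently with probability $p$. Then $\mathrm{Lin}_0$ has*
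$$\mathbb E\,[\,\sup \mathrm{err}_s\,]\le C\eta\lambda d\,\Big(p+\frac{g\gamma^{g/2}}{d}\Big).$$
*The supremum is over all explicit beliefs of strength $\eta$ on $L$ and all fixed points of BP.*

*(c) **Arbitrary labels.** Let $\tau d\le\gamma$. Then BP converges to its unique fixed point, and for every $R\ge0$, $\mathrm{Lin}_R$ has*
$$\mathrm{err}_s\le C\eta\lambda d\,(R+1)\gamma^R.$$

The convergence in (c) is known [10, 14], and our claim there is the error bound. That bound includes nodes arbitrarily far from the labels, where $R$ rounds of BP alone still return the uniform belief.

For example, take uniform homophily and maximum degree 3. The conditions become the following (see Appendix B.3).

| Labels | Condition | $k\ge3$ classes | $k=10$ |
|---|---|---|---|
| weak | $\lambda d<1$ | $W<k+1$ | $W<11$ |
| sparse | $\kappa d<1$ | $W<1+2\sqrt{k-1}$ | $W<7$ |
| arbitrary | $\tau d<1$ | $W<3$ | $W<3$ |

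## 4. DERIVATION OF THE ERROR BOUNDS

A direct perturbation argument loses a factor on every edge of a walk, so its relative error grows with distance. We avoid this loss in three steps.

From now on, $c$ denotes constants that depend only on $k$ and $\gamma$, and $C$ denotes constants of the form $cK^c$. Both may change from line to line.

### 4.1 Collisions of evidence

First, a defect arises only where two pieces of evidence meet. Call a residual $\mathbf v$ *$\beta$-positive* if all entries of $\mathbf 1+\mathbf v$ are at least $\beta$, where $0<\beta\le1$.

**LEMMA 7 (COLLISIONS).** *Let $\mathbf v_0$ be any residual and let $\mathbf v_1,\dots,\mathbf v_q$ be $\beta$-positive. Put $N=\bigoplus_i\mathbf v_i-\sum_i\mathbf v_i$ and $M=9k/\beta$. Replacing one $\mathbf v_i$, $i\ge1$, by a $\beta$-positive $\mathbf v_i'$ changes $N$ by at most*
$$M\,|\mathbf v_i-\mathbf v_i'|\,\min\Big(1,\sum_{j\ne i}|\mathbf v_j|\Big).$$
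*In particular, $|N|\le M\sum_{i<j}|\mathbf v_i||\mathbf v_j|$.*

Second, we charge each collision to the shorter of the two walks involved. Far along a walk, it is then charged only for meeting long walks, whose total weight is geometrically small.

For scalar functions on arcs, define $(Tv)_a=\lambda\sum_{a'\to a}v_{a'}$ and $G=\sum_{r\ge0}T^r$. Let $w^0_a=\eta$ if the tail of $a$ is labeled, and $w^0_a=0$ otherwise. Put $w^r=T^rw^0$ and $w=Gw^0$, which extends Definition 1 to all arcs. Products, norms and inequalities of functions on arcs are taken arc by arc.

**LEMMA 8 (CHARGING).** *Let $\lambda d\le\gamma$ and $\epsilon_R=\eta\lambda d\,\gamma^R$. Then*
$$G(w\cdot Tw)\le\frac{3K\epsilon_0}{(1-\gamma)^2}\,w,\qquad G\big(w\cdot\min(w,\epsilon_R)\big)\le cK(R+1)\epsilon_R\,w.$$

Third, BP must itself be bounded by the evidence. Contraction gives a factor $\kappa$ per edge, but we need the smaller factor $\lambda$. We obtain it by switching on the labels in the computation tree one layer at a time, starting with the most distant.

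**LEMMA 9 (DOMINATION).** *If $\kappa d\le\gamma$, then every iterate $\mathbf y^{(l)}$ and every fixed point of BP satisfies $|\mathbf y|\le Cw$.*

### 4.2 Closed form

The arc variables can be eliminated, leaving a system of the same size and sparsity as LinBP.

**PROPOSITION 10 (CLOSED FORM).** *Let $\lambda d<1$. Put $\boldsymbol\delta_{st}=\mathbf f_{st}-\mathbf f_s$, and let $F$ have rows*
$$\mathbf F_s=(I-\hat H^2)\mathbf f_s+\sum_{u\sim s}\big(\hat H\boldsymbol\delta_{us}-\hat H^2\boldsymbol\delta_{su}\big).$$
*The output of $\mathrm{Lin}_R$ is the unique solution of $X=F+AX\hat H-(D-I)X\hat H^2$, namely*
$$\operatorname{vec}X=\big(I-\hat H\otimes A+\hat H^2\otimes(D-I)\big)^{-1}\operatorname{vec}F.$$

## 5. ADDITIONAL GUARANTEES

### 5.1 Top beliefs

If one entry of $\mathbf x_s$ exceeds all others by more than $2\,\mathrm{err}_s\,w_s$, it is also the unique top belief of BP. This holds for every $H$. Under homophily, one random vector shared by all labels makes near-ties unlikely.

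**COROLLARY 11 (SAME CLASSES).** *Suppose that $+\lambda$ is an eigenvalue of $\hat H$, and that the columns of its eigenprojection have pairwise distances at least $\zeta>0$. For $t\in L$, let $\hat{\mathbf e}_t=\mathbf v_t+\mathbf z$. Here the $\mathbf v_t$ are fixed, and $\mathbf z$ is uniform in the sum-zero ball of radius $\alpha\eta$ and independent of $L$. Assume that these sums are always residuals of norm at most $\eta$.*

*In case (a) or (b) of Theorem 6, let $\epsilon$ be the stated bound. Then at every node, $\mathrm{Lin}_0$ and BP have different top beliefs with probability at most $2k^{5/2}\epsilon/(\alpha\zeta)$.*

Uniform homophily has $\zeta=\sqrt2$. The labels may be slightly softened hard labels, with classes chosen by an adversary.

### 5.2 General potentials

Each edge may carry its own positive doubly stochastic matrix, with the transpose used in the reverse direction. Let $\lambda,\kappa,\tau$ be the maxima over directed edges, where $\lambda$ now refers to the operator norm. We still have $\lambda\le\kappa$: both $\hat H$ and $\hat H^\top$ contract the norm $\max-\min$ on sum-zero vectors by $\kappa$, so $\rho(\hat H^\top\hat H)\le\kappa^2$. The proof of Theorem 6 then applies to Eq. 3 unchanged.

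Every positive square matrix is a doubly stochastic matrix multiplied on both sides by positive diagonal matrices [16]. These factors can be absorbed into the explicit beliefs. Hence (a) and (c) extend to all positive pairwise Markov random fields with $k$ classes per node, with all parameters measured after this absorption.

### 5.3 Graphs with hubs

The dependence on $K$ cannot be dropped in general. On a star with identical labels on its leaves and homophily $\lambda=\gamma/\rho(A)$, the center has $|\mathbf x_s|=w_s=\gamma\eta\sqrt{n-1}$, whereas BP stays bounded. For symmetric random labels, cancellation removes this dependence.

**THEOREM 12 (SPECTRAL CONDITION).** *Let a transitive group of permutations of the classes preserve $H$. Fix $L$, and let the $\hat{\mathbf e}_t$, $t\in L$, be independent, with invariant laws and strength $\eta\le1/2$. If $\tau\rho(A)\le\gamma<1$, then at every node $\mathrm{Lin}_0$ satisfies*
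$$\big(\mathbb E|\hat{\mathbf b}_s-\mathbf x_s|^2\big)^{1/2}\le c(k,\gamma)\,\eta^2\Big(\sum_{t\in L}\omega_t^2\Big)^{1/2},\qquad \omega_t=\sum_{P\text{ from }t\text{ to }s}\lambda^{|P|}.$$
*In particular, $(\mathbb E\,\mathrm{err}_s^2)^{1/2}\le c(k,\gamma)\,\eta$.*

For $k=2$, every $H$ has the required symmetry and $\tau=\lambda$. The theorem then covers the whole region $\lambda\rho(A)<1$ in which the variant LinBP\* of [8] converges.

## 6. LOWER BOUNDS

**QUESTION 1.** *Can the coupling thresholds be raised?*

**PROPOSITION 13 (THRESHOLDS).** *Let $d\ge2$ be an integer, and consider graphs of maximum degree $d+1$.*

*(a) If $\lambda d\ge1$, then for every $\eta_0\in(0,1]$ there is a tree on which no linear function of the explicit residuals has relative error at most $1/3$ for all strengths $\eta\le\eta_0$.*

*(b) If $\kappa d\ge1$ and $H$ is uniform homophily, then the expectation in Theorem 6(b) does not tend to zero uniformly as $p\to0$ and $g\to\infty$.*

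*(c) If $\tau d>1$, there is $c_0>0$ such that every $\mathrm{Lin}_R$ has relative error at least $c_0$ on some tree.*

**QUESTION 2.** *Could another linear method have better rates?*

Call a rule *additive* if its output at $s$ is a sum over $t\in L$ of terms that depend on the labels only through $\hat{\mathbf e}_t$. Every linear rule is additive.

**PROPOSITION 14 (RATES).** *Assume uniform homophily. For $k\ge3$ and $\eta\le1$, every linear rule has worst-case relative error $\Omega_k(\eta\lambda)$ on a single edge. For hard labels sampled at rate $p\le1/2$, every additive rule has expected relative error at least $p\lambda/16$ on some path.*

Paths have growth $(2,1)$ and no cycles, so these rates match Theorem 6(a) and (b).

**QUESTION 3.** *Does the difference between $\mathrm{Lin}_0$ and LinBP matter?*

**PROPOSITION 15 (LINBP IS NOT UNIFORM).** *Let $k=2$, with any homophily $\lambda\le1/4$ and any strength $\eta\le1$. There is a tree of maximum degree 3 with two labels on which LinBP gives some node a different class than BP and $\mathrm{Lin}_0$ do.*

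## 7. RELATED WORK

**Linear systems for node labeling.** The closest work is [8] and its extension [7]. FaBP [12] treats two classes, and ZooBP [6] treats heterogeneous networks. The system $\mathrm{Lin}_0$ is not new. It appears in [8, 12], and its matrix is the Bethe Hessian [15, 18]. The elimination in Proposition 10 is the Ihara–Bass computation [18], and the role of non-backtracking walks is well known [13]. The right-hand side of $\mathrm{Lin}_R$ is an instance of defect correction [17]. Our contribution is the error analysis and its sharpness.

**Convergence of BP.** Ihler et al. [10] and Mooij and Kappen [14] prove contraction with coefficient $\tau$. We use their argument in Theorem 6(c). By itself it bounds the influence along a walk by $\tau^{|P|}$, which can be exponentially larger than $\lambda^{|P|}$. For the Potts model, $\kappa d=1$ is the known uniqueness threshold on the regular tree [9]. Proposition 13 rests on this transition and on the classical one for the Ising model.

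**Linearization in planted models.** Coja-Oghlan et al. [5] rigorously compare BP with its linearization for 3-coloring, starting from a perturbation of size $\exp(-\log^3n)$. Janson and Mossel [11] show that the second eigenvalue governs reconstruction from very noisy labels on trees. Cai et al. [4] and Baranwal [1] analyze the classification error of linearized rules in sparse block models. Theorem 6 assumes no generative model for the graph or the classes.

## 8. CONCLUSIONS

One label-independent matrix reproduces BP at every node up to a small relative error. How strong the coupling may be depends on whether the labels are weak, sparse or arbitrary.

We have not optimized the constants or the girth term. The threshold in Theorem 6(b) is shown to be sharp only for uniform homophily, and for a guarantee that covers all fixed points. Whether BP started from uniform messages tolerates a stronger coupling remains open.

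## REFERENCES

[1] A. R. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 85, 1957.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. T. Cai, T. Liang, A. Rakhlin. Weighted message passing and minimum energy flow for heterogeneous stochastic block models with side information. arXiv:1709.03907.

[5] A. Coja-Oghlan, E. Mossel, D. Vilenchik. A spectral approach to analyzing belief propagation for 3-coloring. arXiv:0712.0171.

[6] D. Eswaran, S. Günnemann, C. Faloutsos, D. Makhija, M. Kumar. ZooBP: Belief propagation for heterogeneous networks. *PVLDB*, 10(5), 2017.

[7] W. Gatterbauer. The linearization of belief propagation on pairwise Markov random fields. *AAAI*, 2017. arXiv:1502.04956.

[8] W. Gatterbauer, S. Günnemann, D. Koutra, C. Faloutsos. Linearized and single-pass belief propagation. *PVLDB*, 8(5), 2015. arXiv:1406.7288.

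[9] O. Häggström. The random-cluster model on a homogeneous tree. *Probab. Theory Related Fields*, 104, 1996.

[10] A. Ihler, J. Fisher, A. Willsky. Loopy belief propagation: Convergence and effects of message errors. *JMLR*, 6, 2005.

[11] S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 32, 2004.

[12] D. Koutra et al. Unifying guilt-by-association approaches: Theorems and fast algorithms. *ECML/PKDD*, 2011.

[13] F. Krzakala et al. Spectral redemption in clustering sparse networks. *PNAS*, 110, 2013.

[14] J. Mooij, H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 53, 2007.

[15] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[16] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35, 1964.

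[17] H. J. Stetter. The defect correction principle and discretization methods. *Numer. Math.*, 29, 1978.

[18] Y. Watanabe, K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbf y,\ \mathbf x$ | BP state and solution of the linear system |
| $\mathcal T,\ \mathcal N$ | linear part and defect of BP |
| $T,\ G$ | scalar bound on $\mathcal T$, and $\sum_rT^r$ |
| $w^r,\ w$ | evidence from walks of length $r$, and from all walks |
| $\Pi,\ \odot$ | projection onto sum-zero vectors, and entrywise product |
| $\Phi_0$ | BP update with all labels removed |

A *chain* of length $r$ is a sequence of arcs $a_0\to\dots\to a_r$. Its tails form a walk, and this walk together with $a_r$ determines the chain. So at most $Kd^r$ chains of length $r$ end at any arc. Chains ending at the arc $s$ correspond exactly to walks ending at the node $s$. The *inputs* of an arc are the vectors combined in Eq. 1.

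## B. PROOFS

### B.1 Proofs for Sect. 3 and Sect. 4

**PROOF OF LEMMA 7.** Write $\mathbf v=\mathbf v_i$, $\mathbf u=\bigoplus_{j\ne i}\mathbf v_j$ and $\sigma=\sum_{j\ne i}|\mathbf v_j|$. The unnormalized product defining $\mathbf u$ is within $e^\sigma-1$ of $\mathbf 1$. For $\sigma\le1/3$ this gives $|\mathbf u|\le(e^\sigma-1)/(2-e^\sigma)\le2\sigma$. Since always $|\mathbf u|\le k$, we get $|\mathbf u|\le3k\min(1,\sigma)$.

Now $\mathbf v\oplus\mathbf u=\Pi(\mathbf v+\mathbf u+\mathbf v\odot\mathbf u)/Z$, where $Z=1+\langle\mathbf v,\mathbf u\rangle/k$. Here $Z\ge\beta$, because $Z$ is a weighted average of the entries of $\mathbf 1+\mathbf v$. The derivative of $N$ with respect to $\mathbf v$ in a sum-zero direction $\mathbf z$ is

$$\frac1Z\Big[(1-Z)\mathbf z+\Pi(\mathbf z\odot\mathbf u)-\frac{\langle\mathbf z,\mathbf u\rangle}{k}(\mathbf v\oplus\mathbf u)\Big].$$

Each term in brackets has norm at most $|\mathbf z||\mathbf u|$. Integrating from $\mathbf v_i$ to $\mathbf v_i'$ proves the first claim. For the second, start from $\mathbf v_1=\dots=\mathbf v_q=\mathbf 0$, where $N=0$, and insert these vectors one at a time. ∎

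**PROOF OF LEMMA 8.** On every arc, $\sum_{j\ge r}w^j\le\theta_r:=K\eta(\lambda d)^r/(1-\gamma)$. Also, $Gw^r\le w$. Let $v=\sum_{r>R}w^r$. Grouping the terms of $v\cdot v$ by their smaller index gives $v\cdot v\le2\sum_{r>R}\theta_rw^r$. Therefore

$$G(v\cdot v)\le\frac{2K\epsilon_R}{(1-\gamma)^2}\,w.$$

For $R=0$ we have $v=Tw$, so $w\cdot Tw\le\theta_1w^0+v\cdot v$. This proves the first bound.

According to whether $v\le w/2$ or not, $w\cdot\min(w,\epsilon_R)$ is at most $2\epsilon_R\sum_{r\le R}w^r$ or at most $4\,v\cdot v$. Applying $G$ to the sum of these two functions proves the second bound. ∎

**PROOF OF LEMMA 9.** *Step 1: Messages are uniformly positive.* Let $h=H(i,j)$ be the smallest entry of $H$. Let $\mathbf v$ have entry $1/h$ at position $j$ and 1 elsewhere. Then $(H\mathbf v)(i)\le2$, while the average entry of $H\mathbf v$ is at least $1/(kh)$. As $\kappa\le\gamma$, we get $1/(2kh)\le h^{-\gamma}$, that is,

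$$h\ge(2k)^{-1/(1-\gamma)}. \tag{4}$$

All messages have average 1 and entries in $[\beta,k]$, where $\beta=kh$. So Lemma 7 applies with $M\le c$. The entrywise ratio of two messages has an entry at most 1 and an entry at least 1. Hence

$$k^{-3/2}|\mathbf m-\mathbf m'|\le\operatorname{osc}(\mathbf m/\mathbf m')\le(2/\beta)|\mathbf m-\mathbf m'|. \tag{5}$$

*Step 2: Without labels, differences spread at the linear rate.* Start from any state. Each message has oscillation at most $c\lambda$. An application of $\Phi_0$ produces messages whose oscillation is at most $\kappa$ times the sum of the incoming oscillations. By Eq. 5, after $i$ applications the norms of the incoming residuals at any arc sum to at most

$$c\lambda\kappa^iKd^{i+1}\le cK\gamma^i.$$

In particular, $\Phi_0^i$ of any state tends to zero. Now compare the trajectories of two states $\mathbf z,\mathbf z'$, changing one input at a time in Lemma 7. This gives

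$$|\Phi_0^r\mathbf z-\Phi_0^r\mathbf z'|\le\prod_{i<r}\big(1+M\min(1,2cK\gamma^i)\big)\;T^r|\mathbf z-\mathbf z'|\le C\,T^r|\mathbf z-\mathbf z'|. \tag{6}$$

For the last inequality, the minimum equals 1 in at most $c(1+\log K)$ factors, and the other factors have product at most $e^{M/(1-\gamma)}$.

*Step 3: Switching on the labels.* Every state $\mathbf z$ satisfies $|\Phi\mathbf z-\Phi_0\mathbf z|\le19k\,w^0$. If $|\hat{\mathbf e}_a|\le1/2$, this follows from Lemma 7 with $\mathbf v_0=(\Phi_0\mathbf z)_a$, $\mathbf v_1=\hat{\mathbf e}_a$ and $\beta=1/2$. Otherwise the trivial bound $2k$ suffices. Since $\Phi_0\mathbf 0=\mathbf 0$, we can telescope:

$$\mathbf y^{(l)}=\sum_{r<l}\big[\Phi_0^r(\Phi\mathbf y^{(l-r-1)})-\Phi_0^r(\Phi_0\mathbf y^{(l-r-1)})\big].$$

By Eq. 6, term $r$ has norm at most $Cw^r$, so the sum has norm at most $Cw$. For a fixed point, use the series $\mathbf y=\sum_{r\ge0}[\Phi_0^r(\Phi\mathbf y)-\Phi_0^r(\Phi_0\mathbf y)]$, which is valid because $\Phi_0^r\mathbf y\to\mathbf 0$. ∎

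**PROOF OF THEOREM 6.** In all three cases $\lambda d<1$, so $\sum_r\mathcal T^r$ converges. Subtracting Eq. 3 from the equation of a fixed point $\mathbf y$ gives

$$|\mathbf y-\mathbf x|\le G\,|\mathcal N(\mathbf y)-\mathcal N(\mathbf y^{(R)})|,\qquad\text{where }\mathcal N(\mathbf y^{(0)})=\mathbf 0. \tag{7}$$

*Part (a).* Put $M=18k$ and $\Lambda=3K\epsilon_0/(1-\gamma)^2$. With the explicit constant, the hypothesis says $4M\Lambda\le1$. We show by induction that

$$V_l:=\sum_{j=1}^l|\mathbf y^{(j)}-\mathbf y^{(j-1)}|\le2w.$$

First, $V_1\le w^0$. If $V_l\le2w$, then all iterates up to $l$ are bounded by $2w$. Their messages are thus within $2\theta_1\le1/2$ of $\mathbf 1$, and Lemma 7 applies with $\beta=1/2$. The inputs of an arc have total norm at most $w^0+2Tw\le2w$. Summing the resulting bounds on the increments gives

$$V_{l+1}\le w^0+(1+2Mw)\cdot TV_l\le w^0+TV_{l+1}+4M\,w\cdot Tw.$$

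Move $TV_{l+1}$ to the left and apply the nonnegative operator $G$. Lemma 8 yields $V_{l+1}\le w+4M\Lambda w\le2w$.

So the iterates converge to a fixed point with $|\mathbf y|\le2w$. By Lemma 7, $|\mathcal N(\mathbf y)|\le4M\,w\cdot Tw$. Eq. 7 and Lemma 8 now give $|\mathbf y-\mathbf x|\le4M\Lambda w$.

*Part (b).* By Lemmas 7 and 9,

$$|\mathcal N(\mathbf y)_a|\le C\eta^2\sum_{\{Q,Q'\}}\lambda^{|Q|+|Q'|},$$

where the sum is over pairs of distinct chains from $L$ to $a$. In Eq. 7, the operator $G$ adds a chain from $a$ to $s$. Append that chain to the shorter member $Q$ of the pair, and call the result $P$. We obtain

$$|\hat{\mathbf b}_s-\mathbf x_s|\le C\eta\sum_{P\text{ ending at }s}\eta\lambda^{|P|}\,1[\mathrm{start}(P)\in L]\;S(P), \tag{8}$$

where $S(P)=\sum_{i=0}^{|P|}\sum_{Q'}\lambda^{|Q'|}$. Here $Q'$ ranges over walks from $L$ to the node at position $i$ of $P$ that have length at least $\max(i,1)$ and differ from the first $i$ steps of $P$. The right side of Eq. 8 depends on $L$, but not on the values of the labels or on the fixed point.

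Fix $P$ with start $t$, and condition on $t\in L$. A length $j=|Q'|$ can occur for at most $j+1$ values of $i$. There are two kinds of walks $Q'$.

- Walks that start at a node other than $t$ contribute at most $\sum_{j\ge1}(j+1)pK(\lambda d)^j$ in expectation.
- Suppose that $Q'$ starts at $t$. In a forest, a walk is determined by its endpoints. So $Q'$ and the first $i$ steps of $P$ together contain a cycle, and $2j\ge g$. Deleting the first step shows that there are at most $Kd^{j-1}$ such walks for each $i$.

Thus

$$\mathbb E[S(P)\mid t\in L]\le\sum_{j\ge1}(j+1)pK(\lambda d)^j+\frac Kd\sum_{j\ge g/2}(j+1)(\lambda d)^j\le\bar S:=cK\lambda d\Big(p+\frac{g\gamma^{g/2}}d\Big).$$

Given $t\in L$, the function $S(P)$ increases with $L$, while $1/w_s$ is bounded and decreases. By Harris's inequality [3], such functions of independent variables have nonpositive covariance. Hence

$$\mathbb E\big[1[t\in L]\,S(P)/w_s\big]\le\bar S\;\mathbb E\big[1[t\in L]/w_s\big].$$

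Multiply by $\eta\lambda^{|P|}$ and sum over $P$. By the definition of $w_s$, the right sides sum to at most $\bar S$. So Eq. 8 gives $\mathbb E[\sup\mathrm{err}_s]\le C\eta\bar S$.

*Part (c).* Let $\mathbf y$ be a fixed point with messages $\mathbf m$. By the definition of $\tau$,

$$\operatorname{osc}(\mathbf m^{(l+1)}_a/\mathbf m_a)\le\tau\sum_{a'\to a}\operatorname{osc}(\mathbf m^{(l)}_{a'}/\mathbf m_{a'}).$$

For explicit beliefs with zeros, this follows by continuity. Since $\kappa\le\tau$, Lemma 9 and Eq. 5 apply, and they bound each initial oscillation by $C\eta\lambda$. Iterating,

$$\sum_{a'\to a}|\mathbf m^{(R)}_{a'}-\mathbf m_{a'}|\le C\eta\lambda\,\tau^RKd^{R+1}\le C\epsilon_R.$$

So the iterates converge to $\mathbf y$, which is therefore the only fixed point. By Lemma 9, the same sum is also at most $Cw_a$, and so is the total norm of the inputs in both states. Changing one input at a time in Lemma 7 gives

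$$|\mathcal N(\mathbf y)-\mathcal N(\mathbf y^{(R)})|\le C\,w\cdot\min(w,\epsilon_R).$$

Eq. 7 and Lemma 8 finish the proof. ∎

**PROOF OF PROPOSITION 10.** Eq. 3 is equivalent to the equations

$$\mathbf x_s=\mathbf f_s+\hat H\sum_{u\sim s}\mathbf x_{us},\qquad \mathbf x_{st}=\mathbf x_s+\boldsymbol\delta_{st}-\hat H\mathbf x_{ts}.$$

Since $\lambda<1$, the two equations of the second kind on an edge have a unique solution, given by

$$(I-\hat H^2)\mathbf x_{us}=\mathbf x_u+\boldsymbol\delta_{us}-\hat H(\mathbf x_s+\boldsymbol\delta_{su}).$$

Multiply the first equation by $I-\hat H^2$ and substitute. This gives the stated system and a bijection between the solutions of the two systems. Eq. 3 has a unique solution because $\mathcal T^r\to0$. Vectorization gives the closed form. ∎

### B.2 Proofs for Sect. 5

**PROOF OF COROLLARY 11.** Condition on $L$. If $w_s=0$, both beliefs are uniform. Otherwise let $\epsilon(L)$ be the supremum of the relative error in the relevant case of Theorem 6. It does not depend on $\mathbf z$, and $\mathbb E\,\epsilon(L)\le\epsilon$.

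For classes $i\ne j$, we have $x_s(i)-x_s(j)=\text{const}+\langle\mathbf z,\mathbf a\rangle$, where $\mathbf a$ is the difference of columns $i$ and $j$ of $\sum_P\hat H^{|P|}$. Projecting onto the eigenspace of $+\lambda$ shows that $|\mathbf a|\ge\zeta w_s/\eta$. Every one-dimensional marginal of $\mathbf z$ in the sum-zero space has density at most $\sqrt k/(\alpha\eta)$. Hence $|x_s(i)-x_s(j)|\le2\epsilon(L)w_s$ has probability at most $4\sqrt k\,\epsilon(L)/(\alpha\zeta)$. Sum over the pairs of classes and average over $L$. ∎

**PROOF OF THEOREM 12.** Theorem 6(c) with $d=\rho(A)$ shows that the fixed point is unique. Eq. 2 and Eq. 4 give $\tau\le\frac12\log(\max H/\min H)\le\lambda/\min H\le c\lambda$. All $k\times k$ matrices below act on sum-zero vectors, and $\|\cdot\|$ is the Euclidean norm of a vector indexed by nodes.

*Step 1: Resampling one label.* Put $\boldsymbol\ell_a=\Pi\log(\mathbf 1+\mathbf y_a)$ and $\mathbf h_t=\Pi\log(\mathbf 1+\hat{\mathbf e}_t)$. Then $|\mathbf h_t-\hat{\mathbf e}_t|\le\eta^2$. The inverse map $\psi:\boldsymbol\ell_a\mapsto\mathbf y_a$ is a rescaled softmax. It has bounded first and second derivatives, with $\psi(\mathbf 0)=\mathbf 0$ and $\psi'(\mathbf 0)=I$. The fixed point satisfies

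$$\boldsymbol\ell_a=\mathbf h_{\mathrm{tail}(a)}+\sum_{a'\to a}\mu(\boldsymbol\ell_{a'}),\qquad \mu(\boldsymbol\ell)=\Pi\log\big(\mathbf 1+\hat H\psi(\boldsymbol\ell)\big).$$

By Eq. 4, $|\mu'(\boldsymbol\ell)-\hat H|\le c\lambda|\boldsymbol\ell|$. By the definition of $\tau$, the matrix $\mu'$ contracts the norm $\max-\min$ by $\tau$.

Replace the label of $t$ by an independent copy, and mark the new values with a tilde. Let $J_a$ be the average of $\mu'$ over the segment from $\boldsymbol\ell_a$ to $\tilde{\boldsymbol\ell}_a$. Any product of $j$ such matrices has Euclidean operator norm at most $c\tau^j$. Moreover,

$$|J_a-\hat H|\le c\lambda Y_a,\qquad Y_a:=|\boldsymbol\ell_a|+|\tilde{\boldsymbol\ell}_a|.$$

Expanding the difference of the two fixed points gives the absolutely convergent sum

$$\boldsymbol\ell_a-\tilde{\boldsymbol\ell}_a=\sum_PJ_P(\mathbf h_t-\tilde{\mathbf h}_t),\qquad J_P=J_{a_{l-1}}\cdots J_{a_0}, \tag{9}$$

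over chains $P=(a_0,\dots,a_l)$ from $t$ to $a$.

*Step 2: Concentration.* For $t\in L$, let $n_a^r(t)$ count the chains of length $r$ from $t$ to $a$. Then $\|n_a^r\|\le\rho(A)^r$, so

$$u_a:=\sum_r\tau^r\|n_a^r\|\le1/(1-\gamma).$$

The means of $\boldsymbol\ell_a$ and $\mathbf x_s$ have sum zero and are invariant under a transitive group. They therefore vanish.

By McDiarmid's inequality [3], a centered function of independent variables with bounded differences $b_t$ has sub-Gaussian norm $O(\|b\|)$. Apply this to each coordinate, using Eq. 9. It shows that $Y_a$ has sub-Gaussian norm at most $c\eta u_a$.

*Step 3: One chain.* Choose $\nu\in(0,1]$, depending only on $k$ and $\gamma$, such that $(\tau/(\lambda\gamma))^\nu\le\gamma^{-1/2}$. Call an arc $a$ *$j$-heavy* if

$$\sum_{r<\nu j}\tau^r\|n_a^r\|\ge\gamma^{\nu j}.$$

An arc that is not $j$-heavy has $u_a\le2\gamma^{\nu j}/(1-\gamma)$.

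For a chain $P=(a_0,\dots,a_l)$ ending at $s$, let $j=j(P)$ be the largest index for which $a_j$ is $j$-heavy, or 0 if there is none. By the triangle inequality, $U=\sum_{j\le i<l}Y_{a_i}$ has sub-Gaussian norm at most $c\eta$.

The product of $J_{a_0},\dots,J_{a_{j-1}}$ has norm at most $c\tau^j$. By telescoping, it differs from $\hat H^j$ by at most $c\tau^j\sum_{i<j}Y_{a_i}$. The product of the remaining factors differs from $\hat H^{l-j}$ by at most $\lambda^{l-j}(e^{cU}-1)$. Therefore

$$\big(\mathbb E|J_P-\hat H^l|^2\big)^{1/2}\le c\eta\,(j+1)\tau^j\lambda^{l-j}.$$

Let $q_a$ be the sum of $\lambda^{|Q|}$ over chains $Q$ from $a$ to $s$. Let $z^j_v$ be the sum of $q_a$ over the $j$-heavy arcs with tail $v$. Sum the last bound over chains, and include the error from $|\mathbf h_t-\hat{\mathbf e}_t|\le\eta^2$. Resampling $t$ then changes $\boldsymbol\ell_s-\mathbf x_s$, in root mean square, by at most

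$$c\eta^2\Big(\omega_t+\sum_{j\ge1}(j+1)\tau^j(A^jz^j)_t\Big). \tag{10}$$

*Step 4: Heavy arcs carry little weight.* Fix $r$ and a node $v$. The vectors $n_v^r-n_{vu}^r$, for $u\sim v$, count the walks arriving from $u$. They are nonnegative and sum to at most $n_v^r$. So all arcs $a$ with tail $v$, with at most one exception, satisfy

$$\langle n_a^r,n_v^r\rangle\ge\tfrac12\|n_v^r\|^2\ge\tfrac12\|n_a^r\|\,\|n_v^r\|.$$

Treating the exceptional arc separately gives

$$\sum_{\mathrm{tail}(a)=v}q_a\|n_a^r\|\le3\,\Big\|\sum_{\mathrm{tail}(a)=v}q_an_a^r\Big\|.$$

Splitting each chain after $r$ steps shows that $\sum_aq_an_a^r\le\lambda^{-r}\omega$ entrywise. For nonnegative vectors, the sum of the squared norms is at most the squared norm of the sum. Hence

$$\sum_v\Big(\sum_{\mathrm{tail}(a)=v}q_a\|n_a^r\|\Big)^2\le9\lambda^{-2r}\|\omega\|^2.$$

By the definition of heavy arcs and the choice of $\nu$,

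$$\|z^j\|\le3\gamma^{-\nu j}\sum_{r<\nu j}(\tau/\lambda)^r\|\omega\|\le3(j+1)\gamma^{-j/2}\|\omega\|.$$

Since $\tau\rho(A)\le\gamma$, the vector with entries given by Eq. 10 has norm at most $c\eta^2\sum_{j\ge0}(j+1)^2\gamma^{j/2}\|\omega\|\le c\eta^2\|\omega\|$.

*Step 5: Conclusion.* The Efron–Stein inequality [3] bounds a variance by the sum of the mean squared changes under resampling. Thus $(\mathbb E|\boldsymbol\ell_s-\mathbf x_s|^2)^{1/2}\le c\eta^2\|\omega\|$. Finally,

$$|\hat{\mathbf b}_s-\mathbf x_s|=|\psi(\boldsymbol\ell_s)-\mathbf x_s|\le c|\boldsymbol\ell_s-\mathbf x_s|+c|\mathbf x_s|^2.$$

The vector $\mathbf x_s$ is a sum of independent centered terms of norm at most $\eta\omega_t$, so $(\mathbb E|\mathbf x_s|^4)^{1/2}\le c\eta^2\|\omega\|^2$. As $\|\omega\|\le1/(1-\gamma)$, the first claim follows. The second follows from $\eta\|\omega\|\le w_s$. ∎

### B.3 Proofs for Sect. 6

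**Uniform homophily.** Here $\lambda=(W-1)/(W+k-1)$ and $\tau=(W-1)/(W+1)$. Suppose that $\mathbf v$ has minimum 1, maximum $e^z$ and sum $\Sigma$. Then

$$\operatorname{osc}(H\mathbf v)=\log\frac{(W-1)e^z+\Sigma}{W-1+\Sigma}\le\phi(z):=\log\frac{We^z+k-1}{e^z+W+k-2},$$

with equality for $\mathbf v=(e^z,1,\dots,1)$. So $\kappa=\sup_{z>0}\phi(z)/z$. The function $\phi$ is increasing and bounded, with $\phi'(0)=\lambda$.

With $u=e^{z/2}$, the inequality $2\phi(z)<z$ reads $(u-1)\big(u^2-(W-1)u+k-1\big)>0$. For $k\ge3$, it holds for all $u>1$ exactly if $W<1+2\sqrt{k-1}$. These formulas give the table in Sect. 3.

**PROOF OF PROPOSITION 13.** On a tree, $\mathcal T$ is nilpotent, so BP and $\mathrm{Lin}_R$ both have unique solutions. Below, "the tree" is the complete $d$-ary tree of depth $l$ with root $s$, and $\Theta=\sum_{r\le l}(\lambda d)^r$.

*(a)* Let $\mathbf u$ be a unit eigenvector of $\hat H$ with eigenvalue $\sigma\lambda$, where $\sigma=\pm1$. Give each node at depth $r$ the label $\eta\sigma^r\mathbf u$. Then $w_s=\eta\Theta$, and $\hat{\mathbf b}_s=\eta\Theta\mathbf u+O(\eta^2)$ for fixed $l$.

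A linear rule outputs $\eta\mathbf a$ for some vector $\mathbf a$. Accuracy as $\eta\to0$ forces $|\mathbf a|\ge2\Theta/3$. Accuracy at $\eta_0$ then forces $\eta_0\Theta/3\le k$, which fails for large $l$.

*(b)* Let all labels be hard and of class 1, and let $\eta$ be their norm. If $\lambda d\ge1$, use the tree. For every $p>0$, we have $|\mathbf x_s|=w_s\to\infty$ in probability as $l\to\infty$, so the relative error tends to 1.

If $\lambda d<1\le\kappa d$, the supremum of $\phi(z)/z$ is attained at some $z_*>0$, and $d\phi(z_*)\ge z_*$. Take a $(d+1)$-regular graph of arbitrarily large girth. BP preserves the set of message assignments proportional to $(e^{z_a},1,\dots,1)$ with all $z_a\in[\phi(z_*),\log W]$. By Brouwer's theorem, this set contains a fixed point, and there $|\hat{\mathbf b}_s|$ is bounded away from zero. But $|\mathbf x_s|\le w_s$ and $\mathbb Ew_s=O(p)$. So the relative error diverges in probability as $p\to0$.

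*(c)* If $\lambda d\ge1$, use the labels from (a). For fixed $R$, we have $\mathbf f=\hat{\mathbf e}+O(\eta^2)$ uniformly in $l$. Hence $|\mathbf x_s|\ge(1-O(\eta))w_s$. Small $\eta$ and then large $l$ give an error of at least $1/2$.

Otherwise $\lambda d<1<\tau d$. Let $i,i',j,j'$ attain the maximum in Eq. 2, and identify each of the pairs $\{i,i'\}$ and $\{j,j'\}$ with $\{\pm1\}$. The corresponding submatrix of $H$ has the form $\pi(\sigma)\pi'(\sigma')e^{\xi\sigma\sigma'}$ with $\tanh\xi=\tau$.

Give the inner nodes at even depth explicit beliefs proportional to $\pi^{-\deg}$ on $\{i,i'\}$. Give those at odd depth explicit beliefs proportional to $\pi'^{-\deg}$ on $\{j,j'\}$. These factors cancel $\pi$ and $\pi'$, leaving an Ising model without field.

Label all leaves $+1$, or all leaves $-1$. The field at the root results from iterating $z\mapsto d\operatorname{artanh}(\tau\tanh z)$ from $\pm\infty$. Since $\tau d>1$, the two root beliefs stay a fixed distance apart.

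The two right-hand sides $\mathbf f$ are bounded and differ only within distance $R$ of the leaves. So the two outputs of $\mathrm{Lin}_R$ differ by $O((\lambda d)^{l-R})$, which tends to zero. As $w_s\le k/(1-\lambda d)$, one of them has relative error at least a constant independent of $R$. ∎

**PROOF OF PROPOSITION 14.** Let $\mathbf u$ be the unit vector proportional to $(k-1,-1,\dots,-1)$. Label both ends of an edge $\eta\mathbf u$, or both $-\eta\mathbf u$. The two BP beliefs at one end sum to

$$\frac{2\lambda\eta^2\,\Pi(\mathbf u\odot\mathbf u)}{1+\lambda\eta^2/k},$$

and $\Pi(\mathbf u\odot\mathbf u)\ne\mathbf 0$ for $k\ge3$. The two outputs of a linear rule sum to zero. Since $w_s\le2\eta$, the first claim follows.

Next, take the path $s=0,1,\dots,l$ with $l=\lceil1/p\rceil$. Let all labels be the same hard label $\mathbf v$, with $\eta=|\mathbf v|$. BP returns $\lambda^{\min L}\mathbf v$ for nonempty $L$. By additivity and the triangle inequality, the errors for the label sets $\{j\}$, $\{j+1\}$ and $\{j,j+1\}$ satisfy

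$$\mathrm{err}(\{j\})+\lambda\,\mathrm{err}(\{j+1\})+(1+\lambda)\,\mathrm{err}(\{j,j+1\})\ge\lambda.$$

Summing over $j<l$, the errors of all these sets total at least $l\lambda/2$. Each set has probability at least $p^2(1-p)^l\ge p^2/8$. So the expected error is at least $p\lambda/16$. ∎

**PROOF OF PROPOSITION 15.** Attach two paths of $l$ nodes to $s$, and add a pendant leaf to every node of the first. With $\mathbf u=(1,-1)/\sqrt2$, label the far end of the first path $\eta\mathbf u$ and the far end of the second $-\eta\mathbf u/2$. Under BP and $\mathrm{Lin}_0$, each label reaches $s$ multiplied by $\lambda^l$. So both methods return a positive multiple of $\mathbf u$.

LinBP solves a scalar system with the matrix $I-\lambda A+\lambda^2D$, which is strictly diagonally dominant and hence positive definite. Let $Q$ be its tridiagonal block on the second path. Eliminating the pendant leaves turns the block on the first path into $Q+\delta I$, where $\delta=\lambda^4/(1+\lambda^2)$.

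The corner entry of the inverse of either block is $\lambda^{l-1}$ divided by its determinant. Eliminating both paths therefore shows that LinBP returns a positive multiple of

$$\Big(\frac1{\det(Q+\delta I)}-\frac1{2\det Q}\Big)\mathbf u.$$

The eigenvalues of $Q$ lie in $(0,2)$, so $\det(Q+\delta I)\ge(1+\delta/2)^l\det Q$. For large $l$ the coefficient is negative, and LinBP selects the opposite class. ∎
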